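\documentclass[12pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{Thm}{Theorem}\numberwithin{Thm}{section}
\newtheorem{Lem}{Lemma}\numberwithin{Lem}{section}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}\numberwithin{Rem}{section}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}

\title[Markov sums of half-line diffusions]
{Markov property of sums of certain half-line diffusions
and zeros of Laguerre polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60J60, 60J25, 60B20, 33C15}
\keywords{Markov function, squared Bessel process, eigenvalue process,
Dyson's model, Kummer function, Laguerre polynomial}

\begin{document}

\begin{abstract}
We determine when a sum of independent diffusions on $[0,\infty)$,
started from given points, is Markov.
The diffusions are assumed to be conservative, with smooth non-degenerate
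coefficients on $(0,\infty)$ and an entrance or instantaneously reflecting
boundary at $0$.
The summands must be Doob transforms of squared radial Ornstein--Uhlenbeck
processes and, unless all of them start from $0$, a product formula for Kummer
functions must hold. This formula has exceptional solutions, in which the
starting points are given by zeros of Laguerre polynomials.
For two summands we list all solutions, and so find all off-diagonal entries
in this class for which a $2\times2$ analogue of Dyson's model has Markov
eigenvalues.
\end{abstract}

\maketitle

\section{Introduction}

Dyson \cite{Dys62} discovered that the eigenvalues of a Hermitian Brownian
motion form a Markov process. Fukushima, Tanida and Yano \cite{FTY10} showed
that this property is fragile already for the matrix
\begin{align}
\Xi(t)=\begin{pmatrix} B_1(t)&\eta(t)\\ \eta(t)&B_2(t)\end{pmatrix}
\label{Xi}
\end{align}
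with independent $B_1$, $B_2$ and $\eta$.
If $B_1,B_2$ are standard Brownian motions and $\eta$ is $\sqrt{c/2}$ times a
Bessel process from $0$, then the eigenvalues are Markov only for
$c\in\{0,1\}$. The reason is that the same holds for $cX+Y$, where $X$ and $Y$
are independent squared Bessel processes from $0$.

This leads to a wider question:
``Which diffusions, started from which points, can take the place of the
Bessel processes?''
We answer it here, and find that the starting points play an unexpected role.

By a \emph{half-line diffusion} we mean a conservative time-homogeneous
diffusion on $[0,\infty)$ such that
\begin{itemize}
\item its generator on $(0,\infty)$ is
$\frac12a(x)\frac{d^2}{dx^2}+b(x)\frac{d}{dx}$ with
$a,b\in C^\infty((0,\infty))$ and $a>0$;
\item $0$ is an entrance or an instantaneously reflecting boundary;
\item its starting point is deterministic.
\end{itemize}
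Nothing else is assumed about $a$ and $b$ near $0$ or $\infty$.
A process is called \emph{Markov} if, at each time, its past and its future are
conditionally independent given its present value. This refers to the given
starting points only, and time-homogeneity is not required.

For $\alpha>0$, $\omega\ge0$ and $\theta\ge-\alpha\omega$, consider the Kummer
function
\begin{align}
G_{\alpha,\omega,\theta}(x)=\sum_{k=0}^\infty
\frac{\theta(\theta-\omega)\cdots(\theta-(k-1)\omega)}
{\alpha(\alpha+1)\cdots(\alpha+k-1)}\,\frac{x^k}{k!},
\label{G}
\end{align}
which is positive on $[0,\infty)$. We say that a half-line diffusion is
\emph{of type $K(\alpha,\omega,\theta)$} if its generator is
\begin{align}
2x\frac{d^2}{dx^2}+2\Bigl(\alpha+\omega x+2x\frac{G'(x)}{G(x)}\Bigr)\frac{d}{dx},
\qquad G=G_{\alpha,\omega,\theta}.
\label{K}
\end{align}
When $\theta=0$ or $\theta=-\alpha\omega$, the drift is $2\alpha\pm2\omega x$,
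and we have a squared radial Ornstein--Uhlenbeck process of dimension
$2\alpha$. When $\omega=0$, we have the square of a Bessel process with drift
in the sense of Watanabe \cite{Wat75}. Doob transforms by confluent
hypergeometric functions, such as \eqref{K}, are familiar as solvable models
(see, e.g., \cite{AK}).

\begin{Thm}\label{thm:eig}
Let $\kappa\in\bR$. In \eqref{Xi}, let $dB_i=dW_i+\kappa B_i\,dt$ with standard
Brownian motions $W_i$ and deterministic $B_i(0)$, let $\eta$ be a half-line
diffusion, and let $W_1,W_2,\eta$ be independent. Then the pair of ordered
eigenvalues is Markov if and only if $Y=2\eta^2$ is of type
$K(\alpha,|\kappa|,\theta)$ for some $\alpha,\theta$ and one of the following
holds:
\begin{enumerate}
\item[(a)] $\Xi(0)$ is a scalar matrix;
\item[(b)] the drift of $Y$ is $2\alpha+2\kappa y$;
\item[(c)] $\theta=\kappa>0$ and $Y(0)=\alpha\,(B_1(0)-B_2(0))^2$.
\end{enumerate}
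\end{Thm}

Theorem \ref{thm:eig} will be deduced from the next two theorems, the first of
which is our main result. From now on, $n\ge2$ and $X_1,\dots,X_n$ are
independent half-line diffusions starting from $x_1,\dots,x_n$.

\begin{Thm}\label{thm:sum}
The process $X_1+\dots+X_n$ is Markov if and only if both of the following hold.
\begin{enumerate}
\item[(A)] There are $c>0$ and $\omega\ge0$, independent of $i$, such that
$cX_i$ is of type $K(\alpha_i,\omega,\theta_i)$ for some $\alpha_i,\theta_i$.
\item[(B)] Either $x_1=\dots=x_n=0$, or
\begin{align}
\prod_{i=1}^nG_{\alpha_i,\omega,\theta_i}(u_i\zeta)
=G_{\alpha,\omega,\theta}(\zeta)\quad\text{for all }\zeta,
\label{P}
\end{align}
where $u_i=x_i/\sum_jx_j$, $\alpha=\sum_i\alpha_i$ and $\theta=\sum_i\theta_i$.
\end{enumerate}
In this case $c(X_1+\dots+X_n)$ is of type $K(\alpha,\omega,\theta)$.
\end{Thm}

\begin{Thm}\label{thm:two}
Let $X_i$ be of type $K(\alpha_i,\omega,\theta_i)$ for $i=1,2$.
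Then $X_1+X_2$ is Markov if and only if one of the following holds:
\begin{enumerate}
\item[(i)] $x_1=x_2=0$;
\item[(ii)] $\theta_1=\theta_2=0$, or $\theta_i=-\alpha_i\omega$ for both $i$;
\item[(iii)] $\omega>0$, $\{\theta_1,\theta_2\}=\{0,\omega\}$ and
$x_1/\alpha_1=x_2/\alpha_2$;
\item[(iv)] $\theta_1=\theta_2=\omega>0$, $\alpha_1=\alpha_2$ and
$(x_1+x_2)^2=(2\alpha_1+1)(x_1-x_2)^2$.
\end{enumerate}
\end{Thm}

For $n\ge3$ we do not list all solutions of \eqref{P}, but case (iv) has an
analogue for every $n$.

\begin{Thm}\label{thm:Lag}
Let $\delta>0$ and suppose that
\begin{align*}
dX_i=2\sqrt{X_i}\,dW_i+\Bigl(\delta+X_i+\frac{4X_i}{\delta+X_i}\Bigr)dt,
\qquad i=1,\dots,n.
\end{align*}
Then $X_1+\dots+X_n$ is Markov if and only if
$(x_1,\dots,x_n)=(s/\ell_1,\dots,s/\ell_n)$ for some $s\ge0$, where
$\ell_1,\dots,\ell_n$ are the zeros, in some order, of the Laguerre polynomial
$L_n^{(n\delta/2-1)}$.
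\end{Thm}

Our proof also shows that, within a large class of increasing functions,
only sums in disguise can be Markov.

\begin{Thm}\label{thm:F}
Let $F:[0,\infty)^n\to[0,\infty)$ be continuous, vanish exactly at the origin,
and tend to infinity at infinity. Suppose that $F$ is smooth with positive
partial derivatives on $(0,\infty)^n$. Then $F(X_1,\dots,X_n)$ is Markov if and
only if
\begin{align*}
F(y_1,\dots,y_n)=f_0\bigl(f_1(y_1)+\dots+f_n(y_n)\bigr),
\end{align*}
where $f_0,\dots,f_n$ are homeomorphisms of $[0,\infty)$ which are
diffeomorphisms of $(0,\infty)$, and the diffusions $f_i(X_i)$ satisfy
{\rm(A)} and {\rm(B)}.
\end{Thm}

The closest earlier result, besides \cite{FTY10}, is the additivity theorem of
Shiga and Watanabe.

\begin{Thm}[\cite{SW73}]
If $X_i$ has generator $2x\frac{d^2}{dx^2}+(\delta_i+bx)\frac{d}{dx}$ for
$i=1,2$, then, for all starting points, $X_1+X_2$ is a diffusion of the same
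form with $\delta_1+\delta_2$ in place of $\delta_i$.
\end{Thm}

This is case (ii). Shiga and Watanabe also characterized these processes as
the families of diffusions which are additive from all starting points; see
\cite{PW18} for extensions of the additivity. Theorem \ref{thm:sum} assumes
much less, namely that a single sum is Markov from a single starting point.
Case (i) with $\omega=0$ follows from additivity by time inversion
\cite{Wat75}. Cases (iii) and (iv) and Theorem \ref{thm:Lag} appear to be new.
For non-zero starting points they satisfy neither Dynkin's criterion
\cite{Dyn65} nor that of Rogers and Pitman \cite{RP81}; see Remark \ref{rem}.
For Markov functions of finite chains beyond these two criteria, see
\cite{GL05,CGRW}.

The proof in \cite{FTY10} relies on explicit transition densities, which we do
not have. Instead we condition the process to stay in a bounded region for a
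long time (cf.\ \cite{Pin85}). This produces a stationary reversible diffusion,
to which an argument of Burke and Rosenblatt \cite{BR58} for reversible chains
applies. Our treatment of the starting points uses the idea of the skew product
of Warren and Yor \cite{WY98}.

\section{Markov property of the eigenvalue processes}

\begin{proof}[Proof of Theorem \ref{thm:eig}, assuming Theorems \ref{thm:sum}
and \ref{thm:two}]
We use the reduction of \cite{FTY10}. With $X=(B_1-B_2)^2/2$, the eigenvalues
$\lambda_1\ge\lambda_2$ satisfy
\begin{align*}
\lambda_1+\lambda_2=B_1+B_2,\qquad(\lambda_1-\lambda_2)^2=2(X+Y).
\end{align*}
The process $B_1+B_2$ is Markov and independent of $(X,Y)$. Hence
$(\lambda_1,\lambda_2)$ is Markov exactly when $X+Y$ is.

By It\^o's formula, $X$ has generator
$2x\frac{d^2}{dx^2}+(1+2\kappa x)\frac{d}{dx}$. So it is of type
$K(\frac12,|\kappa|,\theta_1)$, where $\theta_1=0$ if $\kappa\ge0$ and
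$\theta_1=-|\kappa|/2$ if $\kappa<0$. The generator \eqref{K} determines its
parameters, by \eqref{Ric} below. Therefore (A) holds if and only if $Y$ is of
type $K(\alpha,|\kappa|,\theta)$. Cases (i), (ii) and (iii) of Theorem
\ref{thm:two} become (a), (b) and (c), and case (iv) cannot occur.
\end{proof}

\section{Kummer functions and conditioned transition semigroups}

We collect here the facts needed later. For any real $\theta$, the series
\eqref{G} is an entire function of order at most one. It is the only power
series solution of
\begin{align}
xG''+(\alpha+\omega x)G'=\theta G,\qquad G(0)=1,
\label{ODE}
\end{align}
and its zeros are simple. By \eqref{ODE}, the function
$T=\alpha+\omega x+2xG'/G$, which is half the drift in \eqref{K}, satisfies
\begin{align}
2xT'+T^2-2T=\alpha(\alpha-2)+2(2\theta+\alpha\omega)x+\omega^2x^2.
\label{Ric}
\end{align}

The function $\widetilde G=e^{\omega x}G$ solves
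\begin{align*}
(x^\alpha e^{-\omega x}\widetilde G')'
=(\theta+\alpha\omega)x^{\alpha-1}e^{-\omega x}\widetilde G,
\end{align*}
and its coefficients satisfy
$(k+1)(k+\alpha)\tilde g_{k+1}=(\theta+\alpha\omega+k\omega)\tilde g_k$.
If $\theta\ge-\alpha\omega$, it follows that $G>0$ and that $G'/G$ is bounded
on $[0,\infty)$. If $\theta<-\alpha\omega$, then $G$ has a positive zero.
Indeed, for $\omega>0$ positivity would force $\widetilde G'\to-\infty$, and
for $\omega=0$ the zeros come from those of the Bessel function $J_{\alpha-1}$.

Thus the drift in \eqref{K} grows at most linearly, and there is no explosion.
By \eqref{ODE} and Girsanov's theorem, the law of type
$K(\alpha,\omega,\theta)$ on $[0,t]$ has density
\begin{align}
e^{-2\theta t}\,G(X(t))/G(X(0))
\label{Doob}
\end{align}
with respect to the law of type $K(\alpha,\omega,0)$.

We return to general $X_1,\dots,X_n$, with coefficients $a_i,b_i$. We use the
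following standard properties of one-dimensional diffusions (see \cite{IM65}).
The speed measure of $X_i$ is finite on bounded sets, and the semigroup is
symmetric with respect to it. The law at a time $t>0$ is equivalent to the
speed measure, and depends continuously in total variation on the starting
point in $[0,\infty)$. Copies with ordered starting points can be coupled so
that they stay ordered.

In the coordinates $\xi_i=\int^{y_i}a_i(y)^{-1/2}dy$, the open orthant becomes
a product $M$ of open intervals. We write $\xi(t)$ for the process
$(X_1,\dots,X_n)$ in these coordinates. Its generator on $M$ and its
symmetrizing measure are
\begin{align*}
L=\tfrac12\Delta+\nabla\log H\cdot\nabla,\qquad m=H^2d\xi,\qquad
H(\xi)=\prod_ih_i(\xi_i),
\end{align*}
with smooth $h_i>0$.

Let $F$ be as in Theorem \ref{thm:F}, and fix $z>F(x_1,\dots,x_n)$. Let
$S=\{F<z\}$, including its points on the coordinate faces. Let $\tau$ be the
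exit time from $S$, and $P^S_t$ the semigroup killed at $\tau$.

\begin{Lem}\label{lem:ground}
There are $\lambda\ge0$ and a bounded function $\psi>0$ on $S$, non-increasing
in each coordinate, such that $\int_S\psi^2dm=1$,
$P^S_t\psi=e^{-\lambda t}\psi$ and
\begin{align}
\sup_{|f|\le1}\ \sup_S\
\Bigl|e^{\lambda t}P^S_tf-\psi\int_Sf\psi\,dm\Bigr|\to0
\quad\text{as }t\to\infty.
\label{conv}
\end{align}
\end{Lem}

\begin{proof}
The closure of $S$ in $[0,\infty)^n$ is compact. So the laws of $\xi(t)$ from
starting points in $S$ are uniformly absolutely continuous with respect to $m$,
and the same is true of the killed laws. A bounded sequence $f_k$ has a
subsequence which converges weakly$^*$ in $L^\infty(S,m)$. Along it $P^S_tf_k$
converges pointwise, and then $P^S_{2t}f_k$ converges uniformly by Egorov's
theorem. Hence $P^S_t$ is a compact operator on the bounded Borel functions for
every $t>0$.

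This operator is symmetric with respect to the finite measure $m|_S$. Its
kernel from any point of $S$ is equivalent to $m|_S$, because $S\cap M$ is
connected and $L$ is elliptic there. By the Krein--Rutman theorem, its spectral
radius is a simple eigenvalue with a positive eigenfunction $\psi$, and the rest
of the spectrum lies in a smaller disc. This gives \eqref{conv}. Finally,
$P^S_t1$ is non-increasing in each coordinate by the ordered coupling, and hence
so is $\psi$.
\end{proof}

Put $Q_tf=e^{\lambda t}\psi^{-1}P^S_t(\psi f)$ and $v=H\psi$. Then $Q_t$ is a
Markov semigroup, symmetric with respect to the probability measure $v^2d\xi$.
By interior regularity, $v$ and $Q_tf$ (for $t>0$ and bounded $f$) are smooth on
$S\cap M$, and
\begin{align}
\tfrac12\Delta v=\Bigl(\sum_iV_i(\xi_i)-\lambda\Bigr)v,
\qquad V_i=\frac{h_i''}{2h_i}.
\label{Sch}
\end{align}
If $f$ is bounded on $S$ and smooth on $S\cap M$, then
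\begin{align}
t^{-1}(Q_tf-f)\to\tfrac12\Delta f+\nabla\log v\cdot\nabla f
\quad\text{as }t\to0+,
\label{gen}
\end{align}
locally uniformly on $S\cap M$.

\section{Markov property of functions of independent half-line diffusions}

We prove Theorems \ref{thm:sum} and \ref{thm:F} in four steps. In the first
three, $F$ is as in Theorem \ref{thm:F} and $Z=F(X_1,\dots,X_n)$ is assumed to
be Markov. We regard $F$ also as a function of $\xi$.

The first step shows that the conditioned process satisfies Dynkin's
criterion, although the original process need not.

\begin{Lem}\label{lem:Dynkin}
For $t>0$ and bounded Borel $f$, the function $Q_t(f\circ F)$ is a function of
$F$ on $S\cap M$.
\end{Lem}

\begin{proof}
Let $s>t$. The event $\{\tau>2s\}$ is the intersection of an event in the past
of $Z$ at time $s$ and an event in its future. So $Z(s-t)$ and $Z(s+t)$ remain
conditionally independent given $Z(s)$ under $P(\,\cdot\mid\tau>2s)$.
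By \eqref{conv}, the law of $(\xi(s-t),\xi(s),\xi(s+t))$ under this measure
converges in total variation as $s\to\infty$. By symmetry, the limit is the law
of $(\xi^-,\xi^0,\xi^+)$, where $\xi^0$ has law $v^2d\xi$ and, given $\xi^0$,
the points $\xi^\pm$ are independent with law $Q_t(\xi^0,\cdot)$.

Put $\varphi=Q_t(f\circ F)$, and choose a bounded $g$ with
$g(F(\xi^0))=E[\varphi(\xi^0)\mid F(\xi^0)]$. By conditional independence there
is a function $g_s$ with $|g_s|\le\sup|f|$ and
\begin{align*}
E\bigl[\{f(Z(s-t))-g(Z(s))\}\{f(Z(s+t))-g_s(Z(s))\}\bigm|\tau>2s\bigr]=0.
\end{align*}
Under the limit law, the corresponding expectation equals
$E[\{\varphi(\xi^0)-g(F(\xi^0))\}^2]$, whatever $g_s$ is. Letting $s\to\infty$,
we get $\varphi=g\circ F$ almost everywhere. Since $\varphi$ is continuous and
$F$ is a submersion, the lemma follows.
\end{proof}

Apply \eqref{gen} to $f\circ F$ with $f$ smooth. The coefficients of $f''$ and
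$f'$ in the limit must both be functions of $F$. Since $z$ is arbitrarily large,
$|\nabla F|$ is a function of $F$ on all of $M$. Hence there is a smooth
increasing function $r$ of $F$ with $|\nabla r|=1$ on $M$. On $S\cap M$ we have
\begin{align}
\tfrac12\Delta r+\nabla\log v\cdot\nabla r=\beta(r)
\label{beta}
\end{align}
for a smooth function $\beta$, which may depend on $S$.

The second step identifies $r$.

\begin{Lem}\label{lem:r}
After adding constants to $r$ and to the $\xi_i$, we have $M=(0,\infty)^n$ and
$r(\xi)=|\xi|$.
\end{Lem}

\begin{proof}
Let $(r_-,r_+)$ be the range of $r$ on $S\cap M$. Let $N(\rho)$ be the integral
of $v^2$ over the surface $\{r=\rho\}$, so that $N$ is the density of $r$ under
$v^2d\xi$. By Lemma \ref{lem:Dynkin}, $Q_t$ acts symmetrically on bounded
functions in $L^2(N d\rho)$. For test functions $f,g$ on $(r_-,r_+)$, the
convergence \eqref{gen} is locally uniform in $\rho$, as we see by evaluating it
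along one interior curve which crosses all levels. Thus
\begin{align*}
\int g\,(\tfrac12f''+\beta f')N\,d\rho=\int f\,(\tfrac12g''+\beta g')N\,d\rho.
\end{align*}
Use this for the pairs $(\rho f,1)$ and $(f,\rho)$, with the second function
cut off away from the support of $f$. Subtracting, we obtain
$\int(f'+2\beta f)N\,d\rho=0$. So $e^{-2b}N$ is almost everywhere equal to a
finite constant, where $b'=\beta$.

By \eqref{beta}, the vector field $e^{-2b(r)}v^2\nabla r$ is divergence free.
Its flux through $\{r=\rho\}$ is $e^{-2b(\rho)}N(\rho)$. Since $|\nabla r|=1$,
the integral curves of $\nabla r$ are straight lines, on which $r$ grows at unit
speed. All coordinates increase along them, and $S$ is bounded in the original
coordinates. So in the forward direction they cannot leave $M$ before $r$
reaches $r_+$. For $\rho<\rho'$, the flow therefore maps $\{r=\rho\}$
injectively into $\{r=\rho'\}$ and preserves flux. For almost all $\rho,\rho'$
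the total fluxes agree, and the image has full measure. Letting
$\rho\downarrow r_-$, we find that for almost every $\xi\in S\cap M$, with
$e=\nabla r(\xi)$,
\begin{align*}
\xi-te\in M\quad\text{and}\quad r(\xi-te)=r(\xi)-t
\qquad\text{for }0\le t<r(\xi)-r_-.
\end{align*}

Suppose that $r_-=-\infty$. Replace the first coordinate of $\xi-te$ by $\xi_1$.
At the new point $F$ is bounded below by a positive constant independent of
$t$, namely by its value at a point of the first axis. So $r$ is bounded below
there. On the other hand, $r$ is at most $r(\xi)-t+te_1$ there, and $e_1<1$.
This is a contradiction for large $t$.

Thus $r_-$ is finite. As $t\uparrow r(\xi)-r_-$ we have $F(\xi-te)\to0$, so the
line ends at the origin of the original coordinates. Hence the lower endpoints
of the intervals forming $M$ are finite. Normalize them and $r_-$ to be $0$.
Then $r(\xi)=|\xi|$ almost everywhere on $S\cap M$, and so everywhere on $M$.
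Finally, if one of the intervals were bounded, then $F$ would be bounded along
the corresponding axis, contrary to our assumption.
\end{proof}

The third step identifies the diffusions.

\begin{Lem}\label{lem:K}
There is $\omega\ge0$ such that each process $\xi_i(t)^2$ is of type
$K(\alpha_i,\omega,\theta_i)$ for some $\alpha_i,\theta_i$.
\end{Lem}

\begin{proof}
By \eqref{beta} and Lemma \ref{lem:r}, the radial derivative of $\log v$
depends only on $|\xi|$. So
\begin{align}
v(\xi)=R(|\xi|)\,\phi(\xi)\quad\text{on }S\cap M,
\label{sep}
\end{align}
with $R$ and $\phi$ smooth and positive, and $\phi$ homogeneous of degree $0$.
By \eqref{Sch}, $\sum_iV_i$ is a radial function plus a homogeneous function of
degree $-2$. Applying $2+\xi\cdot\nabla$, we see that $\sum_i(2V_i+\xi_iV_i')$
is a function of $\sum_i\xi_i^2$. Its derivatives with respect to the variables
$\xi_i^2$ are therefore all equal, and hence constant. Since $S$ is arbitrarily
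large,
\begin{align*}
V_i(x)=\tfrac12wx^2+c_i+\gamma_ix^{-2}\qquad(x>0),
\end{align*}
with $w$ independent of $i$.

Take $i=1$, say, and drop the index. The equation $h''=2Vh$ has a positive
solution, so it oscillates neither at $\infty$ nor at $0$. Thus $w=\omega^2$
with $\omega\ge0$, and the exponents at $0$ are $\frac12\pm\nu$ with $\nu\ge0$.
We claim that, up to a constant factor,
\begin{align}
h(x)=x^{\alpha-1/2}g(x^2),\qquad\alpha>0,\quad g\text{ entire},\quad g(0)=1.
\label{pure}
\end{align}
If $\nu\ge1$, this follows from Frobenius' method, since $h^2$ is integrable at
$0$. If $\nu<1$ and \eqref{pure} fails, then, up to a constant factor, one of
the following holds as $x\to0+$:
\begin{align}
\begin{aligned}
h(x)&=x^{1/2-\nu}\{1+Cx^{2\nu}+O(x^2)\},&&0<\nu<1,\ C\ne0,\\
h(x)&=x^{1/2}\{\log(1/x)+C+O(x)\},&&\nu=0.
\end{aligned}
\label{mixed}
\end{align}

To exclude \eqref{mixed}, write $\xi=(x,y)$ and
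$H_1(y)=\prod_{j\ge2}h_j(y_j)$. Let $\chi\ge0$ be a non-zero test function on
$\{y\in(0,\infty)^{n-1}:|y|<r_+\}$, and for small $x$ put
\begin{align*}
\Psi(x)=\int\psi(x,y)\chi(y)H_1(y)^2\,dy.
\end{align*}
Let $\chi_1$ be smooth, constant near $0$, and supported in a short interval
$[0,\varepsilon]$. Dynkin's formula and the symmetry of $P^S_t$ give
$\int\psi\,(L+\lambda)(\chi_1\otimes\chi)\,dm=0$. Since $\psi$ is bounded and
$\chi_1'$ is an arbitrary test function on $(0,\varepsilon)$, this means that
\begin{align*}
h(x)^2\Psi'(x)=\int_0^xk(s)h(s)^2\,ds
\end{align*}
for a bounded function $k$. Under \eqref{mixed} we get $\Psi'(x)=O(x)$. As
$\Psi$ is positive and non-increasing, $\Psi(x)=\Psi(0+)(1+O(x^2))$ with
$\Psi(0+)>0$.

Now use \eqref{sep}, and note that $R(|\xi|)=R(|y|)(1+O(x^2))$ on the support of
$\chi$. With $\tilde\chi(y)=R(|y|)H_1(y)\chi(y)$ we obtain
\begin{align*}
\int\phi(x,y)\tilde\chi(y)\,dy=\Psi(0+)\,h(x)\,(1+O(x^2)).
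\end{align*}
Here $\tilde\chi$ ranges over the same class of test functions as $\chi$.
By homogeneity of $\phi$, replacing $\tilde\chi(y)$ by $2^{n-1}\tilde\chi(2y)$
has the same effect on the left side as replacing $x$ by $2x$. Hence
$h(2x)/h(x)$ is a constant plus $O(x^2)$. But under \eqref{mixed} this ratio
differs from its limit by a term of exact order $x^{2\nu}$ or $1/\log(1/x)$.
This proves \eqref{pure}.

Substituting \eqref{pure} into $h''=2Vh$ gives
$4xg''+4\alpha g'=(\omega^2x+2c)g$. So $G=e^{-\omega x/2}g$ solves \eqref{ODE}
with $\theta=(c-\alpha\omega)/2$, and $\theta\ge-\alpha\omega$ because $G>0$.
The process $\xi_1(t)^2$ has generator
$2x\frac{d^2}{dx^2}+(2\alpha+4xg'/g)\frac{d}{dx}$, which is \eqref{K}.
\end{proof}

The fourth step concerns the starting points, which the conditioned process
has forgotten.

\begin{Lem}\label{lem:start}
Let $X_i$ be of type $K(\alpha_i,\omega,\theta_i)$ for each $i$. Then
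$Z=\sum_iX_i$ is Markov if and only if {\rm(B)} holds, and in that case $Z$ is
of type $K(\alpha,\omega,\theta)$.
\end{Lem}

\begin{proof}
Let $P^0$ be the law under which the $X_i$ are independent, of type
$K(\alpha_i,\omega,0)$, with the same starting points. Under $P^0$,
\begin{align*}
dZ=2\sqrt Z\,dW+2(\alpha+\omega Z)\,dt
\end{align*}
for a Brownian motion $W$. By pathwise uniqueness, $Z$ and $W$ generate the same
$\sigma$-field $\cZ$. Put $A(t)=\int_0^tds/Z(s)\in(0,\infty]$. On paths which
stay positive, the law of $\sqrt Z$ is equivalent to that of Brownian motion.
So, if $Z(0)>0$, the conditional law of $A(t)$ given $Z(t)=\zeta$ charges every
open subinterval of $(0,\infty)$, for almost every $\zeta>0$.

Write $G=G_{\alpha,\omega,\theta}=\sum_kg_k\zeta^k$ and
$\Phi(y)=\prod_iG_{\alpha_i,\omega,\theta_i}(y_i)$. Let $\Phi_k$ be the
homogeneous part of $\Phi$ of degree $k$, and let $M_k$ be the maximum of
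$|\Phi_k|$ on the unit simplex. Since $\Phi$ is entire, $\sum_kM_k\zeta^k$
converges for all $\zeta$. By \eqref{ODE},
\begin{align*}
\sum_i(y_i\partial_i^2+\alpha_i\partial_i)\Phi_k
=(\theta-(k-1)\omega)\Phi_{k-1}.
\end{align*}
Put $U_k=\Phi_k(X)/Z^k$, where $X=(X_1,\dots,X_n)$, so that $U_0=1$ and
$|U_k|\le M_k$. While $Z>0$, It\^o's formula gives
\begin{align*}
dU_k=2\bigl\{(\theta-(k-1)\omega)U_{k-1}-k(k-1+\alpha)U_k\bigr\}\frac{dt}{Z}
+dN_k.
\end{align*}
The local martingale $N_k$ has zero bracket with $W$, because $U_k$ is
homogeneous of degree $0$ in $X$.

Start $N_k$ at a fixed time and stop it as soon as $Z\le\varepsilon$. The
result is a martingale which is bounded on bounded time intervals. It has
conditional expectation zero given $\cZ$, since every element of $L^2(\cZ)$ is
a constant plus a stochastic integral with respect to $W$. Therefore, on each
interval where $Z>0$, the functions $E^0[U_k(t)\mid\cZ]$ solve the system
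\begin{align}
d_k'=2\bigl\{(\theta-(k-1)\omega)d_{k-1}-k(k-1+\alpha)d_k\bigr\},
\qquad d_0=1,
\label{tri}
\end{align}
in the time scale $dt/Z$. This system is triangular, with negative diagonal for
$k\ge1$. By \eqref{G}, $(g_k)$ is its stationary solution. So $d_k(s)\to g_k$
as $s\to\infty$, uniformly over initial values with $|d_j(0)|\le M_j$.

Suppose that $Z$ has a zero in $[0,t]$, and let $t_0<t$ be the last one.
L\'evy's modulus of continuity, applied to the martingale part of $Z$, gives
$Z(t_0+s)=O(s\log(1/s))$. So $\int_{t_0}^tds/Z(s)=\infty$. In this case
$A(t)=\infty$ and $E^0[U_k(t)\mid\cZ]=g_k$.
If $Z$ has no zero in $[0,t]$, then $E^0[U_k(t)\mid\cZ]=d_k(A(t))$, where from
now on $(d_k)$ is the solution of \eqref{tri} with
$d_k(0)=\Phi_k(u_1,\dots,u_n)$. Put
\begin{align*}
D(\zeta,s)=\sum_kd_k(s)\zeta^k,\qquad D(\zeta,\infty)=G(\zeta).
\end{align*}
(If $Z(0)=0$, only $D(\zeta,\infty)$ is needed.) Then
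$E^0[\Phi(X(t))\mid\cZ]=D(Z(t),A(t))$. When $Z(0)>0$, the support property above
shows that $|d_k|\le M_k$, and that $D$ is continuous and positive on
$(0,\infty)\times[0,\infty]$. By \eqref{Doob}, the true law of $Z$ on $[0,t]$
has density
\begin{align}
e^{-2\theta t}D(Z(t),A(t))/\Phi(x_1,\dots,x_n)
\label{dens}
\end{align}
with respect to the law of type $K(\alpha,\omega,0)$.

Identity \eqref{P} says that $d_k(0)=g_k$ for all $k$, and then
$D(\cdot,s)=G$ for all $s$. So in both cases of (B), the density \eqref{dens}
has the form \eqref{Doob}, and $Z$ is of type $K(\alpha,\omega,\theta)$.

Conversely, let $Z$ be Markov and $Z(0)>0$. Given the past at time $1$, the law
of $Z$ on $[1,2]$ has density
\begin{align*}
e^{-2\theta}\,
\frac{D\bigl(Z(2),A(1)+\int_1^2dt/Z(t)\bigr)}{D(Z(1),A(1))}
\end{align*}
with respect to the law of type $K(\alpha,\omega,0)$ started from $Z(1)$. This
conditional law must depend on the past only through $Z(1)$. By the support
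property and continuity, $D(\zeta',s+s')/D(\zeta,s)$ does not depend on $s>0$,
for all $\zeta,\zeta',s'>0$. Letting $s\to\infty$, we see that this ratio is
$G(\zeta')/G(\zeta)$. Letting $s'\to\infty$ with $s$ fixed, we then get
$D(\zeta,s)=G(\zeta)$. As $s\to0+$ this becomes \eqref{P}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:sum} and \ref{thm:F}]
Sufficiency in both theorems follows from Lemma \ref{lem:start}. Suppose that
$F(X_1,\dots,X_n)$ is Markov. By Lemma \ref{lem:r}, $F$ has the stated form with
$f_i(y)=(\int_0^ya_i^{-1/2})^2$. Lemma \ref{lem:K} gives (A) for the diffusions
$f_i(X_i)$, with $c=1$, and Lemma \ref{lem:start} gives (B).

If $F$ is the sum, then $f_0^{-1}(\sum_iy_i)=\sum_if_i(y_i)$. Differentiating,
we get $f_i'(y_i)=f_j'(y_j)$ for all $y$. So $f_i(y)=cy$ with a common $c>0$,
which proves Theorem \ref{thm:sum}.
\end{proof}

\begin{Rem}\label{rem}
In cases (iii) and (iv) and in Theorem \ref{thm:Lag}, the sum is not Markov from
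all starting points, so Dynkin's criterion fails. The criterion of \cite{RP81}
would imply that the law of $X(t)$ given the past of $Z$ depends only on $Z(t)$.
This is false when $Z(0)>0$. Indeed, the computation leading to \eqref{tri},
applied to $X_1/Z$ and $(X_1/Z)^2$, shows that the conditional variance of
$X_1(t)/Z(t)$ under $P^0$ is a continuous function of $A(t)$. This function
vanishes at $0$ and has a positive limit at $\infty$. The true conditional law
differs from that under $P^0$ only by the weight $\Phi$, so it also depends on
$A(t)$.
\end{Rem}

\section{Solutions of the product formula}

It remains to solve \eqref{P} in the settings of Theorems \ref{thm:two} and
\ref{thm:Lag}. We write $G_i=G_{\alpha_i,\omega,\theta_i}$ and
$G=G_{\alpha,\omega,\theta}$.

\begin{proof}[Proof of Theorem \ref{thm:Lag}]
Each $X_i$ is of type $K(\frac\delta2,\frac12,\frac12)$, with
$G_i(x)=1+x/\delta$. By \eqref{G},
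\begin{align*}
G(\zeta)=\frac{L_n^{(n\delta/2-1)}(-\zeta/2)}{L_n^{(n\delta/2-1)}(0)}
=\prod_{i=1}^n\Bigl(1+\frac{\zeta}{2\ell_i}\Bigr).
\end{align*}
So \eqref{P} holds if and only if $u_i=\delta/(2\ell_i)$ for some ordering of
the zeros. These positive numbers do add up to $1$, because $G'(0)=1/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $x_1+x_2>0$. In case (ii), the functions $G_1,G_2,G$ are all equal to $1$ or
all equal to $e^{-\omega x}$, so \eqref{P} holds. We assume that (ii) fails, and
show that \eqref{P} is equivalent to (iii) or (iv). Suppose that \eqref{P}
holds.

We begin with an observation. Let a solution of \eqref{ODE} with
$\theta\ge-\alpha\omega$ have finitely many complex zeros. By Hadamard's theorem
it is $e^{px}$ times a polynomial, of degree $j$ say. Comparing leading terms
gives $p\in\{0,-\omega\}$, and then two possibilities remain. Either the
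solution is a polynomial and $\theta=j\omega$ (with $j=0$ if $\omega=0$), or it
is $e^{-\omega x}$ and $\theta=-\alpha\omega$.

If $u_2=0$, then $G_1=G$, and subtracting their equations gives
$\alpha_2G'=\theta_2G$. So $G$ is an exponential, which leads to (ii). By
symmetry we may therefore assume $u_1,u_2>0$. Put
$\sigma_i=2\theta_i+\alpha_i\omega$ and
\begin{align*}
T_i(\zeta)&=\alpha_i+\omega u_i\zeta+2\zeta\frac{d}{d\zeta}\log G_i(u_i\zeta),\\
q_i(\zeta)&=\alpha_i(\alpha_i-2)+2\sigma_iu_i\zeta+\omega^2u_i^2\zeta^2.
\end{align*}
By \eqref{Ric}, $2\zeta T_i'+T_i^2-2T_i=q_i$. By \eqref{P}, $T_1+T_2$ satisfies
\eqref{Ric} with the parameters of $G$. Subtracting, we get
\begin{align}
T_1T_2=q,\qquad
q(\zeta)=\alpha_1\alpha_2+(\sigma_1u_2+\sigma_2u_1)\zeta+\omega^2u_1u_2\zeta^2.
\label{TT}
\end{align}
Since $T_i=\alpha_i+(\sigma_iu_i/\alpha_i)\zeta+O(\zeta^2)$, the linear terms in
\eqref{TT} give
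\begin{align}
\Bigl(\frac{u_1}{\alpha_1}-\frac{u_2}{\alpha_2}\Bigr)
\Bigl(\frac{\sigma_1}{\alpha_1}-\frac{\sigma_2}{\alpha_2}\Bigr)=0.
\label{lin}
\end{align}
Differentiating \eqref{TT} gives
\begin{align*}
2\zeta q'-4q=(q_1-q)T_2+(q_2-q)T_1.
\end{align*}
At a pole of $T_1$, the function $T_2$ is regular by \eqref{TT}. Hence
\begin{align}
q_2-q\ \text{ vanishes at every zero of }\ G_1(u_1\zeta),
\label{zeros}
\end{align}
and likewise with the indices exchanged.

The polynomials $q_1-q$ and $q_2-q$ take the values
$\alpha_1(\alpha_1-\alpha_2-2)$ and $\alpha_2(\alpha_2-\alpha_1-2)$ at $0$, so
they are not both zero. By \eqref{zeros}, one of the $G_i$ has finitely many
zeros. Then the corresponding $T_i$ is rational, and by \eqref{TT} so is the
other. Our observation thus applies to $G_1$, $G_2$ and $G$. Since (ii) fails,
$\omega>0$. If just one $G_i$ were $e^{-\omega x}$, then $G$ would have
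$p=-\omega u_i\notin\{0,-\omega\}$. So both $G_i$ are polynomials. After
rescaling $\zeta$ we may take $\omega=1$, and then $\theta_i=\deg G_i$.

If $q_2\equiv q$, then $u_1=u_2$, $\sigma_1=\sigma_2>0$ and
$\alpha_2=\alpha_1+2$, which contradicts \eqref{lin}. Similarly
$q_1\not\equiv q$. So \eqref{zeros} gives $\theta_1,\theta_2\le2$.

Suppose that $\theta_1=2$. Then $q_2-q$ is a constant multiple of
\begin{align*}
G_1(u_1\zeta)=1+\frac{2u_1\zeta}{\alpha_1}
+\frac{u_1^2\zeta^2}{\alpha_1(\alpha_1+1)}.
\end{align*}
Comparing constant and leading coefficients, we obtain
\begin{align}
\frac{u_2(u_1-u_2)}{u_1^2}
=\frac{\alpha_2(\alpha_1-\alpha_2+2)}{\alpha_1(\alpha_1+1)}.
\label{deg2}
\end{align}
If $u_1/\alpha_1=u_2/\alpha_2$, this reduces to $\alpha_1+\alpha_2=0$, which is
impossible. By \eqref{lin} we therefore have
$\theta_1/\alpha_1=\theta_2/\alpha_2$, and there are two cases. If $\theta_2=1$,
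then $\alpha_1=2\alpha_2$. The right side of \eqref{deg2} is then
$(\alpha_2+2)/(4\alpha_2+2)>1/4$, while the left side is at most $1/4$. If
$\theta_2=2$, then $\alpha_1=\alpha_2$ and \eqref{deg2} gives $u_1>u_2$, while
exchanging the indices gives $u_2>u_1$. Hence $\theta_1\ne2$, and likewise
$\theta_2\ne2$.

So $\theta_1,\theta_2\in\{0,1\}$, not both zero, and for these values we solve
\eqref{P} directly. For $(\theta_1,\theta_2)=(1,0)$ it reads
$1+u_1\zeta/\alpha_1=1+\zeta/\alpha$, which is (iii); the case $(0,1)$ is the
same. For $(1,1)$ it reads
\begin{align*}
\Bigl(1+\frac{u_1\zeta}{\alpha_1}\Bigr)\Bigl(1+\frac{u_2\zeta}{\alpha_2}\Bigr)
=1+\frac{2\zeta}{\alpha}+\frac{\zeta^2}{\alpha(\alpha+1)}.
\end{align*}
The right side has simple zeros, so $u_1/\alpha_1\ne u_2/\alpha_2$, and
\eqref{lin} forces $\alpha_1=\alpha_2$. The identity is then equivalent to
$(u_1-u_2)^2=1/(2\alpha_1+1)$, which is (iv).
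\end{proof}

\end{document}
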